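\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Kolmogorov and Etemadi inequalities]{Exponential Kolmogorov and commutation-free Etemadi inequalities in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We strengthen the Kolmogorov type inequality of Talebi, Moslehian and Sadeghi, and we prove an Etemadi inequality without their commutation hypothesis. Let $x_1,\ldots,x_n$ be successively independent random variables in a tracial noncommutative probability space $(\M,\tau)$, with partial sums $s_k$. If the $x_k$ are bounded and have trace zero, $c=\max_k\|x_k\|>0$, $V=\sum_k\var(x_k)$ and $\lambda>0$, then Cuculescu's construction gives a projection $e$ with $\max_k\|s_k(1-e)\|\leq\lambda$ and
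$$1-\min\left\{\frac{(\lambda+c)^2}{V},\ 5\exp\left(-\frac{\pi^2V}{8(\lambda+2c)^2}\right)\right\}\leq\tau(e)\leq\frac{\tau(|s_n|^2)}{\lambda^2}.$$
The constant $\pi^2/8$ is best possible. If the $x_k$ are self-adjoint and merely measurable, then for $0<\varepsilon\leq2$ there is a projection $p$ with $\max_k\|s_k(1-p)\|\leq(1+\varepsilon)\lambda$ and $\tau(p)\leq 2\cdot10^4\,\varepsilon^{-2}\max_k\tau(\one_{(\lambda,\infty)}(|s_k|))$. No universal constant works for $\varepsilon=0$. As a consequence, a series of successively independent self-adjoint operators that converges in measure converges almost uniformly.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $X_1,\ldots,X_n$ be independent real random variables with partial sums $S_k$. If they have mean zero, $|X_k|\leq c$ and $V=\sum_k{\rm Var}(X_k)$, then the two inequalities of Kolmogorov (see \cite[Section 3.1]{G}) read
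\[
1-\frac{(\lambda+c)^2}{V}\leq\mathbb{P}\Big(\max_{1\leq k\leq n}|S_k|>\lambda\Big)\leq\frac{V}{\lambda^2}.
\]
For large $V$ the lower bound is far from the truth. By the small deviation theorems of Chung \cite{Ch} and Mogul'skii \cite{Mo}, a walk with small steps stays in $[-\lambda,\lambda]$ with probability roughly $\exp(-\pi^2V/(8\lambda^2))$. When no moments are available, one has the inequality of Etemadi \cite{E},
\[
\mathbb{P}\Big(\max_{1\leq k\leq n}|S_k|\geq3\lambda\Big)\leq3\max_{1\leq k\leq n}\mathbb{P}(|S_k|\geq\lambda).
\]

For operators, the event on the left has to be replaced by a projection. Noncommutative forms of Kolmogorov's upper bound go back to Cuculescu \cite{C} and Batty \cite{BAT}. Talebi, Moslehian and Sadeghi \cite[Theorem 2.4]{TMS} added a lower bound. For bounded, successively independent, self-adjoint operators $x_k$ of trace zero with partial sums $s_k$, their result is
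\begin{equation}\label{old}
1-\frac{2(\lambda+\max_k\|x_k\|)^2}{\sum_k\var(x_k)}\leq\tau(e)\leq\frac{\tau(s_n^2)}{\lambda^2},
\end{equation}
where $e$ comes from Cuculescu's construction. They removed the factor $2$ when $s_ks_{k-1}=s_{k-1}s_k$ for all $k$. They also obtained an Etemadi inequality \cite[Theorem 3.2]{TMS} for bounded self-adjoint operators, assuming that every $s_k$ commutes with $s_n$ and that the sequence is weakly fully independent, i.e.\ that the whole future is independent of the past. The same two assumptions occur in the L\'evy and Ottaviani inequalities of \cite{STM}. The exponential inequalities of \cite{JZ, JLZ} bound large deviations, whereas the left side of \eqref{old} concerns small ones.

We now fix the notation. Throughout, $\M$ is a von Neumann algebra with a normal faithful tracial state $\tau$, and $\overline{\M}$ is the $*$-algebra of measurable operators, which is complete for convergence in measure \cite{N}. For $x\in\M$ we write $\|x\|_2=\tau(x^*x)^{1/2}$, $x^\circ=x-\tau(x)$ and $\var(x)=\|x^\circ\|_2^2$. For a projection $q$ we write $q^\perp=1-q$, and we recall that $\tau(\bigvee_jq_j)\leq\sum_j\tau(q_j)$. The distribution function of $x\in\overline{\M}$ is
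\[
d(x;r)=\tau\big(\one_{(r,\infty)}(|x|)\big)\qquad(r\geq0).
\]
The following properties are standard and hold for every finite normal faithful trace; see \cite{FK}. If $x,y$ are measurable, $a,b$ are contractions and $q$ is a projection, then
\begin{gather}
d(x+y;r+r')\leq d(x;r)+d(y;r'),\qquad r^2d(x;r)\leq\|x\|_2^2,\label{d1}\\
d(axb;r)\leq d(x;r)=d(x^*;r),\qquad \max\{d(xq;0),d(qx;0)\}\leq\tau(q).\label{d2}
\end{gather}
We also use the following fact \cite{P}: if $\psi$ is continuous and concave on a compact interval, then $x\mapsto\tau(\psi(x))$ is concave on the self-adjoint elements with spectrum in that interval.

For a set $A\subset\overline{\M}$, let $W^*(A)$ be the von Neumann algebra generated by the spectral projections of the real and imaginary parts of its members. Given a sequence $(x_k)$ in $\overline{\M}$, put $s_0=0$, $s_k=x_1+\cdots+x_k$, $\M_0=\mathbb{C}$ and $\M_k=W^*(x_1,\ldots,x_k)$. The sequence is \emph{successively independent} if
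\[
\tau(ay)=\tau(a)\tau(y)\qquad(a\in\M_{k-1},\ y\in W^*(x_k),\ k\geq1).
\]
Tensor independent sequences, free sequences and the generators of a Clifford algebra are examples. If $a\in\M_{k-1}$, $q\in\M_{k-1}$ is a projection and $y\in W^*(x_k)$, then expanding the square gives
\begin{equation}\label{pyth}
\|(a+y^\circ)q\|_2^2=\|aq\|_2^2+\var(y)\,\tau(q).
\end{equation}

In Section 2 we remove the factor $2$ from \eqref{old} without assuming commutativity or self-adjointness. For the same projection $e$ we then prove an exponential bound with the optimal rate $\pi^2/8$. In Section 3 we prove an Etemadi inequality for all successively independent self-adjoint measurable operators. It holds at every level $(1+\varepsilon)\lambda$, not only at $3\lambda$. Its multiplicative constant is much larger than the constant $3$ of \cite{TMS}, and we do not know whether $3$ can be kept without commutativity. We finish with an application to the convergence of series.

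\section{Noncommutative Kolmogorov type inequality with exponential decay}

In this section $x_1,\ldots,x_n$ are successively independent. We begin with the construction of Cuculescu \cite{C}, in the one-sided form used in \cite{TMS}; compare \cite{BAT}.

\begin{lemma}\label{cuc}
Let $y_k\in W^*(x_k)$, $\alpha\in\mathbb{C}$, $b>0$ and $z_k=\alpha+y_1^\circ+\cdots+y_k^\circ$. Put
\[
e_0=1,\qquad e_k=e_{k-1}\one_{[0,b^2]}\big(e_{k-1}|z_k|^2e_{k-1}\big)\quad(1\leq k\leq n).
\]
Then the $e_k\in\M_k$ are decreasing projections, $\|z_ke_k\|\leq b$ for $1\leq k\leq n$, and $b^2\tau(e_n^\perp)\leq\tau(e_n^\perp|z_n|^2)$.
\end{lemma}

\begin{proof}
The first two assertions hold because $e_{k-1}$ commutes with $e_{k-1}|z_k|^2e_{k-1}$. The projection $p_k=e_{k-1}-e_k\in\M_k$ satisfies $p_k|z_k|^2p_k\geq b^2p_k$. By \eqref{pyth},
\[
b^2\tau(p_k)\leq\|z_kp_k\|_2^2\leq\|z_np_k\|_2^2=\tau(p_k|z_n|^2).
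\]
Now sum over $k$.
\end{proof}

In the classical case the rate $\pi^2/8$ comes from the cosine, the first Dirichlet eigenfunction of an interval. The addition formula for the cosine fails for noncommuting operators, and the next lemma takes its place. The use of concavity in its proof is modelled on the mean value trace inequality of \cite{MJ}.

\begin{lemma}\label{cos}
Let $A,X$ be self-adjoint elements of a von Neumann algebra with a finite normal faithful trace $\Tr$, and let $\|A\|\leq\pi/2$. Then
\[
\Tr\cos(A+X)\leq\Tr\cos A-\Tr(X\sin A)-\tfrac12\Tr(X^2\cos A)+\tfrac16\|X\|\Tr(X^2).
\]
\end{lemma}

\begin{proof}
Put $A_t=A+tX$ and $g(t)=\Tr\exp(iA_t)$ for $0\leq t\leq1$. By Duhamel's formula, $g'(t)=i\Tr(X\exp(iA_t))$ and
\[
g''(t)=-\int_0^1\Tr\big(X\exp(iuA_t)\,X\exp(i(1-u)A_t)\big)\,du.
\]
We have $\|\exp(iuA_t)-\exp(iuA)\|\leq ut\|X\|$, and $|\Tr(XBXC)|\leq\|B\|\|C\|\Tr(X^2)$ for all $B,C$. Hence $|g''(t)-g''(0)|\leq t\|X\|\Tr(X^2)$, and Taylor's formula gives
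\begin{equation}\label{taylor}
\big|g(1)-g(0)-g'(0)-\tfrac12g''(0)\big|\leq\tfrac16\|X\|\Tr(X^2).
\end{equation}
Left and right multiplication by $A$ are commuting self-adjoint operators on the $L_2$-space of $\Tr$. Let $\nu$ be their joint spectral measure at the vector $X$. This is a positive measure on $[-\pi/2,\pi/2]^2$. Since the cosine is concave on $[-\pi/2,\pi/2]$,
\begin{align*}
-{\rm Re}\,g''(0)&=\int\!\!\int_0^1\cos\big(u\xi+(1-u)\eta\big)\,du\,d\nu(\xi,\eta)\\
&\geq\int\frac{\cos\xi+\cos\eta}{2}\,d\nu(\xi,\eta)=\Tr(X^2\cos A).
\end{align*}
Taking real parts in \eqref{taylor} completes the proof.
\end{proof}

\begin{theorem}[Exponential Kolmogorov type inequality]\label{Kol}
Let $x_1,\ldots,x_n\in\M$ be successively independent with $\tau(x_k)=0$ for all $k$. Let $c=\max_k\|x_k\|>0$, $V=\sum_k\var(x_k)$, $\lambda>0$ and
\[
\Gamma=\min\left\{\frac{(\lambda+c)^2}{V},\ 5\exp\left(-\frac{\pi^2V}{8(\lambda+2c)^2}\right)\right\}.
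\]
\begin{enumerate}
\item[(i)] If $e_1\geq\cdots\geq e_n$ are any projections with $e_k\in\M_k$ and $\|s_ke_k\|\leq\lambda$ for all $k$, then $\tau(e_n)\leq\Gamma$.
\item[(ii)] Let $e_n$ be given by Lemma \ref{cuc} with $z_k=s_k$ and $b=\lambda$, and let $e=e_n^\perp$. Then $\|s_k(1-e)\|\leq\lambda$ for all $k$, and
\[
1-\Gamma\leq\tau(e)\leq\frac{\tau(|s_n|^2)}{\lambda^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Lemma \ref{cuc}, so we prove (i). Put $e_0=1$, $p_k=e_{k-1}-e_k$, $v_k=\var(x_k)$, $V_m=\sum_{k\leq m}v_k$ and $R=\lambda+c$. Then
\begin{equation}\label{over}
\|s_ke_{k-1}\|\leq\|s_{k-1}e_{k-1}\|+\|x_k\|\leq R.
\end{equation}

\emph{Step 1: the quadratic estimate.} Let $w_k=R^2\tau(e_k)-\|s_ke_k\|_2^2\geq0$. By \eqref{pyth} and \eqref{over},
\begin{align*}
\|s_{k-1}e_{k-1}\|_2^2+v_k\tau(e_{k-1})=\|s_ke_{k-1}\|_2^2&=\|s_ke_k\|_2^2+\|s_kp_k\|_2^2\\
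&\leq\|s_ke_k\|_2^2+R^2\tau(p_k).
\end{align*}
Thus $v_k\tau(e_n)\leq v_k\tau(e_{k-1})\leq w_{k-1}-w_k$. Summing over $k>m$, we get
\begin{equation}\label{quad}
(V-V_m)\,\tau(e_n)\leq w_m\qquad(0\leq m<n).
\end{equation}
As $w_0=R^2$, the case $m=0$ gives $\tau(e_n)\leq(\lambda+c)^2/V$.

\emph{Step 2: the cosine functional.} Put
\[
\theta=\frac{\pi}{2(\lambda+2c)},\qquad\psi(r)=1-\cos(\theta\sqrt r),\qquad\Psi(a)=\tau(\psi(a^*a)).
\]
Since $\psi$ is an entire function, we also have $\Psi(a)=\tau(\psi(aa^*))$. From $\theta R=\pi/2-\theta c$ we get
\begin{equation}\label{edge}
\psi(R^2)=1-\sin(\theta c)\leq1-\theta c/3.
\end{equation}
On $(0,R^2]$ the derivative $\psi'(r)=\theta\sin(\theta\sqrt r)/(2\sqrt r)$ is decreasing and at least $\theta^2/\pi$. So $\psi$ is increasing and concave on $[0,R^2]$, and $\psi(R^2)-\psi(r)\geq\theta^2(R^2-r)/\pi$ there. Define
\[
u_k=\psi(R^2)\tau(e_k)-\Psi(s_ke_k).
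\]
Since $\psi(0)=0$, functional calculus in $e_k\M e_k$ yields
\begin{equation}\label{uw}
u_k\geq\frac{\theta^2}{\pi}\,w_k\geq0.
\end{equation}

\emph{Step 3: decay of $u_k$.} Fix $k\geq1$, and put $a=s_{k-1}e_{k-1}$ and $h=x_ke_{k-1}$. Equip $M_2(\M)$ with the trace $\Tr[b_{ij}]=\tau(b_{11})+\tau(b_{22})$, and let
\[
A=\theta\begin{pmatrix}0&a\\a^*&0\end{pmatrix},\qquad X=\theta\begin{pmatrix}0&h\\h^*&0\end{pmatrix}.
\]
Then $\|A\|\leq\pi/2$, $\|X\|\leq\theta c$, and
\[
1-\cos A=\diag\big(\psi(aa^*),\psi(a^*a)\big),\qquad X^2=\theta^2\diag(hh^*,h^*h).
\]
The entries of $\sin A$ lie in $\M_{k-1}$ and $\tau(x_k)=0$. Hence, by independence,
\[
\Tr(X\sin A)=0,\qquad\Tr(X^2)=2\theta^2v_k\tau(e_{k-1}).
\]
Moreover $hh^*\leq x_kx_k^*$, $\psi(aa^*)\geq0$ and $\psi(a^*a)=e_{k-1}\psi(a^*a)e_{k-1}$. Using independence again,
\[
\Tr\big(X^2(1-\cos A)\big)\leq\theta^2\tau\big(x_kx_k^*\psi(aa^*)\big)+\theta^2\tau\big(x_k^*x_k\psi(a^*a)\big)=2\theta^2v_k\Psi(a).
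\]
Now $\Tr(1-\cos A)=2\Psi(a)$ and $\Tr(1-\cos(A+X))=2\Psi(s_ke_{k-1})$. So Lemma \ref{cos} and \eqref{edge} give
\begin{align}\label{grow}
\Psi(s_ke_{k-1})&\geq\Psi(a)+\frac{\theta^2v_k}{2}\Big[\Big(1-\frac{\theta c}{3}\Big)\tau(e_{k-1})-\Psi(a)\Big]\nonumber\\
&\geq\Psi(s_{k-1}e_{k-1})+\frac{\theta^2v_k}{2}\,u_{k-1}.
\end{align}

Next let $B=e_{k-1}|s_k|^2e_{k-1}$, so that $0\leq B\leq R^2$ by \eqref{over}. With the unitary $J=1-2p_k$ we have $\frac12(B+JBJ)=e_kBe_k+p_kBp_k$. The concavity of $\tau\circ\psi$ therefore implies
\begin{equation}\label{pinch}
\Psi(s_ke_{k-1})\leq\tau(\psi(e_kBe_k))+\tau(\psi(p_kBp_k))\leq\Psi(s_ke_k)+\psi(R^2)\tau(p_k).
\end{equation}
By \eqref{pinch} and \eqref{grow},
\[
u_k\leq\psi(R^2)\tau(e_{k-1})-\Psi(s_ke_{k-1})\leq\Big(1-\frac{\theta^2v_k}{2}\Big)u_{k-1}.
\]
Since $u_0\leq1$ and all $u_k$ are nonnegative,
\begin{equation}\label{decay}
u_m\leq\exp(-\theta^2V_m/2)\qquad(0\leq m\leq n).
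\end{equation}

\emph{Step 4: conclusion.} We must show that $\tau(e_n)\leq5\exp(-\theta^2V/2)$. This is trivial if $\theta^2V/2<1$. Otherwise let $m$ be the largest index for which $\zeta:=\theta^2(V-V_m)/2\geq1$. Then $m<n$. Since $\theta^2v_{m+1}/2\leq\theta^2c^2/2\leq\pi^2/32<1/3$, we have $\zeta\leq4/3$. By \eqref{quad}, \eqref{uw} and \eqref{decay},
\[
\tau(e_n)\leq\frac{\pi u_m}{2\zeta}\leq\frac{\pi\exp(\zeta)}{2\zeta}\exp\Big(-\frac{\theta^2V}{2}\Big)\leq\frac{3\pi\exp(4/3)}{8}\exp\Big(-\frac{\theta^2V}{2}\Big).
\]
The last numerical factor is less than $5$.
\end{proof}

\begin{remark}\label{sharp}
The rate $\pi^2/8$ is optimal. In a commutative algebra, the projection $1-e$ of part (ii) is the indicator of $\{\max_k|s_k|\leq\lambda\}$. Let the $x_k$ be independent symmetric signs, and let $\lambda=N-1$ with an integer $N\geq2$. Put $\omega=\pi/(2N)$. The martingale $\cos(\omega s_k)/\cos^k\omega$ vanishes when $|s_k|=N$, so optional stopping gives $\tau(1-e)\geq\cos^n\omega$. Here $V=n$, $c=1$ and
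\[
-\log\cos\omega=\frac{\pi^2}{8N^2}\big(1+O(N^{-2})\big).
\]
Let $n\to\infty$ and then $N\to\infty$. It follows that a bound $\tau(1-e)\leq C\exp(-\gamma V/(\lambda+\kappa c)^2)$ with absolute constants forces $\gamma\leq\pi^2/8$. If $\gamma=\pi^2/8$, it also forces $\kappa\geq1$.
\end{remark}

\begin{remark}
For Brownian motion the factor in front of the exponential is $4/\pi$. In Theorem \ref{Kol} it cannot be smaller than $\exp(\pi^2/8)>3.4$. Indeed, let $\gamma_1,\ldots,\gamma_n$ be the anticommuting self-adjoint unitaries generating a Clifford algebra with its canonical trace. Take $x_k=\gamma_k/\sqrt n$ and $\lambda=1$. Then $s_k^2=k/n$, so $e=0$, while $V=1$ and $c=n^{-1/2}\to0$.
\end{remark}

\section{Noncommutative Etemadi inequality without commutativity}

In this section $x_1,\ldots,x_n\in\overline{\M}$ are self-adjoint and successively independent. The classical proof intersects the event of a first exit with an event concerning the remaining increments. This breaks down for operators, because two nonzero independent projections may have zero infimum. We therefore treat the small and the large values of the $x_k$ separately.

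The first lemma deals with bounded summands. It is an inequality of Hoffmann-J{\o}rgensen type \cite{HJ}. The stopped sum in its proof comes from the Gundy decomposition of Parcet and Randrianantoanina \cite{PR}, and the $L_2$-estimate is close to the good-$\lambda$ argument of Jiao, Os\k{e}kowski and Wu \cite[Section 3]{JOW}.

\begin{lemma}\label{small}
Let $y_k\in W^*(x_k)$ be self-adjoint with $\|y_k^\circ\|\leq c$. Put $t=y_1+\cdots+y_n$, $\sigma=\var(t)^{1/2}$ and $\beta=d(t;1)$. If $\beta<3/4$, then
\[
\|(|t|-1)_+\|_2\leq(4\sigma+\sqrt2\,c)\sqrt\beta.
\]
\end{lemma}

\begin{proof}
If $\sigma=0$, then $t$ is a scalar of modulus at most $1$ and there is nothing to prove. Let $\sigma>0$, $b=1+2\sigma$ and $\alpha=\tau(t)$. By \eqref{d1}, $d(\alpha;b)\leq\beta+d(t^\circ;2\sigma)\leq\beta+\frac14<1$. Hence $|\alpha|\leq b$. Put $z_0=\alpha$, $z_k=\alpha+y_1^\circ+\cdots+y_k^\circ$, and
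\[
e_0=1,\quad e_k=e_{k-1}\one_{[-b,b]}(e_{k-1}z_ke_{k-1}),\quad p_k=e_{k-1}-e_k,\quad p=e_n^\perp.
\]
Since $e_{k-1}z_ke_{k-1}=e_kz_ke_k+p_kz_kp_k$, telescoping gives
\[
Y:=\alpha+\sum_{k=1}^ne_{k-1}y_k^\circ e_{k-1}=e_nz_ne_n+\sum_{k=1}^np_kz_kp_k.
\]
The right side is block diagonal, and its first block has norm at most $b$. The spectral projection of $p_kz_kp_k$ for the complement of $[-b,b]$ is $p_k$, and
\[
\|p_kz_kp_k\|\leq\|e_{k-1}z_{k-1}e_{k-1}\|+c\leq b+c.
\]
Therefore
\begin{equation}\label{Y}
d(Y;b)=\tau(p),\qquad\|Y\|\leq b+c.
\end{equation}

We have $t-Y=\sum_k\Delta_k$, where
\[
\Delta_k=y_k^\circ-e_{k-1}y_k^\circ e_{k-1}=e_{k-1}^\perp y_k^\circ+e_{k-1}y_k^\circ e_{k-1}^\perp\in\M_k.
\]
By independence, $\Delta_k$ is orthogonal to $\M_{k-1}$ in $L_2$. The last two summands are orthogonal to each other, and each has squared $L_2$-norm at most $\var(y_k)\tau(e_{k-1}^\perp)$. Thus
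\begin{equation}\label{rem}
\|t-Y\|_2^2\leq2\sigma^2\tau(p).
\end{equation}
By \eqref{Y}, \eqref{d1} and \eqref{rem}, $\tau(p)\leq\beta+d(t-Y;2\sigma)\leq\beta+\frac12\tau(p)$. So $\tau(p)\leq2\beta$.

Let $Y'$ be obtained by applying the function $r\mapsto\max\{-b,\min\{r,b\}\}$ to $Y$. By \eqref{Y} and \eqref{rem},
\[
\|t-Y'\|_2\leq(\sqrt2\,\sigma+c)\sqrt{\tau(p)}\leq(2\sigma+\sqrt2\,c)\sqrt\beta.
\]
Put $w={\rm sgn}(t)(|t|-b)_+$. Since $\|Y'\|\leq b$,
\[
\|w\|_2^2=\tau(wt)-b\,\tau(|w|)\leq\tau\big(w(t-Y')\big)\leq\|w\|_2\|t-Y'\|_2.
\]
Hence $\|w\|_2\leq\|t-Y'\|_2$. The lemma now follows from $(|t|-1)_+\leq|w|+2\sigma\one_{(1,\infty)}(|t|)$.
\end{proof}

For $K>0$ we write
\begin{equation}\label{trunc}
f_k=\one_{(K,\infty)}(|x_k|),\quad y_k=x_kf_k^\perp,\quad t_m=\sum_{k\leq m}y_k,\quad\rho_m=\sum_{k\leq m}\tau(f_k).
\end{equation}
The next lemma limits the cancellation among the large parts $x_kf_k$. Their sum is compared with their direct sum, in the spirit of the Johnson--Schechtman inequalities; see \cite{JSZ} for noncommutative versions of these.

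\begin{lemma}\label{large}
Let $K>5/4$, $1\leq m\leq n$ and $L=\max_{j\leq m}\|t_m-y_j\|_2$. Then
\[
\rho_m\leq d(s_m;1)+50\rho_m^2+\frac{2L^2}{(K-5/4)^2}\,\rho_m.
\]
\end{lemma}

\begin{proof}
We work in $M_m(\M)$ with the trace $\Tr[b_{ij}]=\sum_i\tau(b_{ii})$ and matrix units $E_{ij}$. Put $S=E_{11}\otimes s_m$, $T=E_{11}\otimes t_m$ and
\[
W=\sum_{k\leq m}E_{1k}\otimes f_k,\qquad F=\sum_{k\leq m}E_{kk}\otimes f_k,\qquad D=\sum_{k\leq m}E_{kk}\otimes x_kf_k.
\]
Then $S-T=WDW^*$, $D=FDF$ and $d(D;K)=\rho_m$. The positive operator $G=W^*W=[f_if_j]$ satisfies $G=FGF$. By independence,
\[
\|G-F\|_2^2=\sum_{i\neq j}\tau(f_if_j)\leq\rho_m^2.
\]
Let $P=\one_{[4/5,\infty)}(G)\leq F$. The operators $F,G,P$ commute, and $(F-G)(F-P)\geq\frac15(F-P)$. Hence $\Tr(F-P)\leq25\rho_m^2$.

Let $H$ be obtained by applying $r\mapsto r^{-1}\one_{[4/5,\infty)}(r)$ to $G$, and put $U=WH$. Then $W^*U=P$, $U^*U=H$ and $\|U\|^2=\|H\|\leq5/4$. In particular $U^*(S-T)U=PDP$, so that
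\[
D=U^*SU-U^*TU+(F-P)D+PD(F-P).
\]
By \eqref{d1} and \eqref{d2},
\begin{align}\label{count}
\rho_m&\leq d(U^*SU;5/4)+d(U^*TU;K-5/4)+2\Tr(F-P)\nonumber\\
&\leq d(s_m;1)+\frac{(5/4)^3\|TW\|_2^2}{(K-5/4)^2}+50\rho_m^2.
\end{align}

It remains to estimate $\|TW\|_2^2=\sum_j\|t_mf_j\|_2^2$. Since $y_jf_j=0$, we have $t_mf_j=(t_m-y_j)f_j$. Write $t_m-y_j=g+\sum_{j<k\leq m}y_k^\circ$, where $g\in\M_{j-1}$. By \eqref{pyth} and the independence of $g$ and $f_j$,
\[
\|t_mf_j\|_2^2=\Big(\|g\|_2^2+\sum_{j<k\leq m}\var(y_k)\Big)\tau(f_j)=\|t_m-y_j\|_2^2\,\tau(f_j).
\]
Thus $\|TW\|_2^2\leq L^2\rho_m$. As $(5/4)^3<2$, the lemma follows from \eqref{count}.
\end{proof}

Lemma \ref{small} controls $\|t_m\|_2$ when $\rho_m$ is small, and Lemma \ref{large} then improves the bound on $\rho_m$. We combine them by induction.

\begin{lemma}\label{boot}
Suppose that $\delta:=\max_{k\leq n}d(s_k;1)\leq1/5000$, and take $K=13$ in \eqref{trunc}. Then for $1\leq m\leq n$,
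\[
\rho_m\leq\tfrac32\delta,\qquad\|t_m\|_2\leq2,\qquad\tau\big((t_m^2-1)_+\big)\leq2400\,\delta.
\]
\end{lemma}

\begin{proof}
Since $x_k=s_k-s_{k-1}$, we have $d(x_k;2)\leq2\delta$. Hence $\tau(f_k)\leq2\delta$ and $\|y_k\|_2^2\leq4+2\cdot13^2\delta<(2.1)^2$. In particular $\|y_k^\circ\|\leq c:=15.1$, and $\sqrt2\,c<22$.

Assume that $\rho_{m-1}\leq\frac32\delta$, which is true for $m=1$. Then $\rho_m\leq\frac72\delta$. By \eqref{d1} and \eqref{d2},
\[
\beta:=d(t_m;1)\leq\delta+\rho_m\leq\tfrac92\delta\leq(0.03)^2.
\]
Lemma \ref{small}, applied to $y_1,\ldots,y_m$, gives
\[
\|t_m\|_2\leq1+\|(|t_m|-1)_+\|_2\leq1+0.03\,(4\|t_m\|_2+22),
\]
whence $\|t_m\|_2\leq2$. So $L\leq4.1$ in Lemma \ref{large}, and $2L^2/(13-5/4)^2\leq1/4$. Also $50\rho_m\leq175\,\delta\leq1/12$. That lemma now yields $\rho_m\leq\delta+\frac13\rho_m$, that is, $\rho_m\leq\frac32\delta$. This closes the induction.

It follows that $\beta\leq\frac52\delta$. By Lemma \ref{small} again,
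\[
\big\|t_m\one_{(1,\infty)}(|t_m|)\big\|_2\leq\sqrt\beta+(8+22)\sqrt\beta=31\sqrt\beta.
\]
Therefore $\tau((t_m^2-1)_+)\leq31^2\beta-\beta\leq2400\,\delta$.
\end{proof}

\begin{theorem}[Commutation-free Etemadi inequality]\label{Etem}
Let $x_1,\ldots,x_n\in\overline{\M}$ be self-adjoint and successively independent. For every $\lambda>0$ and $0<\varepsilon\leq2$ there is a projection $p\in\M_n$ such that
\begin{gather*}
\|s_k(1-p)\|\leq(1+\varepsilon)\lambda\qquad(1\leq k\leq n),\\
\tau(p)\leq\frac{2\cdot10^4}{\varepsilon^2}\max_{1\leq k\leq n}\tau\big(\one_{(\lambda,\infty)}(|s_k|)\big).
\end{gather*}
\end{theorem}

\begin{proof}
By scaling we may take $\lambda=1$. Let $\delta=\max_kd(s_k;1)$. If $\delta>1/5000$, then $p=1$ will do. Otherwise Lemma \ref{boot} applies, and we keep its notation.

The numbers $\alpha_k=\tau(t_k)$ lie in $[-2,2]$. Divide this interval into at most $8/\varepsilon+1$ intervals of length at most $\varepsilon/2$, and discard those containing no $\alpha_k$. For a remaining interval $I$, let $m$ be the last index with $\alpha_m\in I$. Apply Lemma \ref{cuc} with $b=1+\varepsilon/2$ to
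\[
z_k=\alpha_m+y_1^\circ+\cdots+y_k^\circ=t_k+\alpha_m-\alpha_k\qquad(1\leq k\leq m).
\]
Since $z_m=t_m$, we obtain a projection $q_I\in\M_n$ with $\|z_kq_I\|\leq b$ for $1\leq k\leq m$ and
\[
b^2\tau(q_I^\perp)\leq\tau(q_I^\perp t_m^2)\leq\tau(q_I^\perp)+\tau\big((t_m^2-1)_+\big).
\]
Consequently
\[
\tau(q_I^\perp)\leq\frac{2400\,\delta}{\varepsilon+\varepsilon^2/4},\qquad\text{and}\qquad\|t_kq_I\|\leq1+\varepsilon\quad\text{whenever }\alpha_k\in I.
\]
Set $p=\big(\bigvee_kf_k\big)\vee\big(\bigvee_Iq_I^\perp\big)$. As $f_jp^\perp=0$ for all $j$, we have $s_kp^\perp=t_kp^\perp$. So $\|s_kp^\perp\|\leq1+\varepsilon$ for every $k$. Finally,
\[
\tau(p)\leq\frac32\delta+\frac{8/\varepsilon+1}{\varepsilon+\varepsilon^2/4}\cdot2400\,\delta\leq\Big(\frac32+\frac{19200}{\varepsilon^2}\Big)\delta\leq\frac{2\cdot10^4}{\varepsilon^2}\,\delta.\qedhere
\]
\end{proof}

\begin{remark}
The level cannot be lowered to $\lambda$, even in a commutative algebra. Let $(Z_k)$ be a simple random walk, let $r>0$, and put
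\[
s_k=1+\frac{Z_k-r\sqrt k}{n+r\sqrt n}\geq0\qquad(1\leq k\leq n).
\]
These are partial sums of independent random variables, and $\{|s_k|>1\}=\{Z_k>r\sqrt k\}$. Each of these events has probability at most $r^{-2}$. By the law of the iterated logarithm, the probability of their union tends to $1$ as $n\to\infty$. Since $r$ is arbitrary, no universal constant works for $\varepsilon=0$.
\end{remark}

\begin{remark}
The construction in \cite[Theorem 3.2]{TMS} controls the compressions $p^\perp|s_k|p^\perp$. Theorem \ref{Etem} controls these as well, because $\|p^\perp|s_k|p^\perp\|\leq\|s_kp^\perp\|$. At the level $3\lambda$, self-adjointness can also be dropped. Indeed, $d({\rm Re}\,s_k;\lambda)$ and $d({\rm Im}\,s_k;\lambda)$ are at most $2d(s_k;\lambda)$. Applying the theorem with $\varepsilon=1/2$ to the real and imaginary parts, we get a projection $p$ with $\max_k\|s_kp^\perp\|\leq3\lambda$ and $\tau(p)\leq32\cdot10^4\max_kd(s_k;\lambda)$.
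\end{remark}

Recall that $s_m\to s$ \emph{almost uniformly} if for every $\eta>0$ there is a projection $q$ with $\tau(q^\perp)<\eta$ and $\|(s_m-s)q\|\to0$. In \cite[Corollary 2.7]{TMS}, the summability of the variances is deduced from the norm convergence of a series of bounded centred operators. The following corollary needs only convergence in measure. The implication (c)$\Rightarrow$(b) follows from Batty's work \cite{BAT}; see also \cite{J}. For free sequences the three series theorem is due to Bercovici \cite{B}, and a version for free $R$-diagonal operators is in \cite{BZ}.

\begin{corollary}
Let $(x_k)_{k\geq1}$ be a successively independent sequence of self-adjoint operators in $\overline{\M}$. Let $K>0$, and define $f_k,y_k$ by \eqref{trunc}. The following are equivalent:
\begin{enumerate}
\item[(a)] $\sum_kx_k$ converges in measure;
\item[(b)] $\sum_kx_k$ converges almost uniformly;
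\item[(c)] the series $\sum_k\tau(f_k)$, $\sum_k\var(y_k)$ and $\sum_k\tau(y_k)$ converge.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{d1} and \eqref{d2}, (b) implies (a). Assume (a), and let $s$ be the sum. Choose $N_1<N_2<\cdots$ with $d(s_m-s_{N_j};2^{-j})\leq2^{-j}$ for $m\geq N_j$. Theorem \ref{Etem} with $\varepsilon=2$ gives projections $q_j$ such that
\[
\tau(q_j^\perp)\leq5000\cdot2^{-j},\qquad\|(s_m-s_{N_j})q_j\|\leq3\cdot2^{-j}\quad(N_j<m\leq N_{j+1}).
\]
Let $q=\bigwedge_{j\geq j_0}q_j$. Then $\tau(q^\perp)\leq10^4\cdot2^{-j_0}$, and $\|(s_m-s_l)q\|\leq12\cdot2^{-j}$ for $m,l\geq N_j$ and $j\geq j_0$. For fixed $l\geq N_j$, the sequence $((s_m-s_l)q)_m$ therefore converges in norm, and its limit must be $(s-s_l)q$. Thus $\|(s-s_l)q\|\leq12\cdot2^{-j}$. Since $j_0$ is arbitrary, (b) holds.

Next, (a) implies the convergence of the first two series in (c). By scaling we may take $K=13$. Choose $N$ with $d(s_m-s_N;1)\leq1/5000$ for all $m>N$. Lemma \ref{boot}, applied to $x_{N+1},\ldots,x_m$ for each $m$, gives $\sum_{k>N}\tau(f_k)\leq1$ and $\sum_{k>N}\var(y_k)\leq4$.

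Whenever these two series converge, $\sum_kx_kf_k$ converges in measure by \eqref{d1} and \eqref{d2}, and $\sum_ky_k^\circ$ converges in $L_2$. Since $x_k=x_kf_k+y_k^\circ+\tau(y_k)$, condition (a) is then equivalent to the convergence of $\sum_k\tau(y_k)$. This proves that (a) and (c) are equivalent.
\end{proof}

\end{document}
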